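# When is the Bayesian heuristic the only rational way to combine posteriors?

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper we prove a converse to the Bayesian heuristic of Levy and Razin. Individuals share a prior over \(m\) states and combine their posteriors by a rule that does not depend on their information structures. We require only that, for every profile of information structures, *some* correlation between them makes the rule Bayesian. For two individuals, the heuristic is the only such rule. For \(n\) individuals there is a threshold at \(n\approx\log_2 m\). If \(m\ge(3n+1)2^n\), every such rule equals the heuristic almost everywhere. If \(m\le 2^n/(2n)\), this fails. Uniqueness on full-support posteriors holds for all \(m\) and \(n\) if one correlation must justify the updating of every subgroup. Where uniqueness holds, any rule that departs from correlation neglect is, for some information structures, strictly dominated whatever the correlation.

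## 1 Introduction

In this paper we ask which rules for learning from others' posteriors have Bayesian foundations. Levy and Razin study the rule that combines a common prior \(h\) and posteriors \(h^1,\dots,h^n\) into a belief proportional to \(\prod_i h^i/h^{n-1}\) (see also Sobel 2014 and Levy and Razin 2018). They stress that this heuristic is *belief-free*: it can be used without knowing how anyone's posterior was generated. They derive it from conditional independence, and attribute the groupthink it produces to the neglect of correlation. It is then natural to look for another belief-free rule, equally Bayesian, which makes some allowance for correlation.

To make this precise, take any function from \(n\) posteriors to a posterior. Call it *rationalizable* if, whatever the individual information structures, there is some joint distribution of the signals under which it agrees with Bayes' rule. The joint distribution may be chosen afresh for each profile of information structures. We assume no functional form, symmetry, monotonicity or continuity.

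We first show that for two individuals the heuristic is the only rationalizable rule (Theorem 1). Thus correlation neglect need not be assumed: it follows from being belief-free.

We next turn to larger groups, where the answer depends on the number of states \(m\) (Theorem 2). Below a critical group size, every rationalizable rule equals the heuristic almost everywhere. Above it, the heuristic can be perturbed in any sufficiently small way near almost any profile and remain rationalizable. We locate the transition at \(\log_2m\), up to an additive error of \(\log_2\log_2m+3\). With a continuum of states, uniqueness among continuous rules therefore holds for groups of every size, at posteriors whose ratio to the prior is bounded and bounded away from zero.

These results have a normative meaning. A rule that is not rationalizable can be strictly improved upon, under every correlation at once, by someone who knows only the individual information structures (Proposition 1). We also give conditions under which groupthink and a shifting consensus in networks follow from any rationalizable rule (Propositions 2 and 3). Throughout, it matters that the rule must cope with very informative signals as well as weak ones; Example 2 shows why.

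The closest earlier work is on the coherent combination of expert opinions. Dawid, DeGroot and Mortera (1995) ask which joint distributions are compatible with a given formula, and Ranjan and Gneiting (2010) show that nontrivial averages of distinct calibrated forecasts are not calibrated. Many formulas are exact in some environment.¹ The idea of requiring one formula to work for a whole class of distributions is due to Genest and Schervish (1985). They require consistency with every *joint* distribution of reports with given means, and obtain a linear formula. We fix only the individual information structures and let the joint distribution be chosen in the rule's favour.

Known characterizations of multiplicative and log-linear rules, such as Bordley (1982), Dietrich and List (2016) and Molavi, Tahbaz-Salehi and Jadbabaie (2018), impose separability or commutation axioms on the rule. We impose none. Arieli, Babichenko and Smorodinsky (2018) evaluate rules by worst-case regret, and Levy and Razin (2022) describe the posteriors that bounded correlation permits. Our criterion involves neither a worst case nor a bound on correlation.

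¹ See Tammet, Järv and Draheim (2026) for a recent account of which rule fits which environment.

## 2 The Model

There are \(n\ge2\) individuals and a finite set \(\Omega\) of \(m\ge2\) states. The common prior \(h\) has full support. Vectors in \(\mathbb R^\Omega\) are multiplied and compared coordinate by coordinate, and a number also denotes the corresponding constant vector.

An *information structure* for individual \(i\) is a finite list of nonzero vectors \(a_i^s\ge0\) with \(\sum_s a_i^s=1\). Here \(a_i^s(\omega)\) is the probability of signal \(s\) in state \(\omega\), so the posterior after \(s\) is proportional to \(ha_i^s\). We therefore represent a posterior by a nonzero vector \(a_i\ge0\), defined up to scale, and call it a *report*.

A *rule* is any function from profiles of reports to posteriors. We write \(F(a)\) for its output at \(a=(a_1,\dots,a_n)\), divided by the prior. Let \(\Pi(a)=a_1\cdots a_n\). The *heuristic* sets \(F(a)\propto\Pi(a)\) whenever \(\Pi(a)\ne0\). Profiles with \(\Pi(a)=0\) cannot occur under any correlation.

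Given information structures and a profile of signals \(t\), write \(a^t=(a_1^{t_1},\dots,a_n^{t_n})\). A *joint distribution* is a family of vectors \(P_t\ge0\) with \(\sum_{t:t_i=s}P_t=a_i^s\) for all \(i\) and \(s\).

**Definition:** A joint distribution *rationalizes* \(F\) if \(P_t=w_tF(a^t)\) for some numbers \(w_t\ge0\). The rule \(F\) is *rationalizable* if every profile of information structures has a joint distribution that rationalizes it.

The condition says that the rule gives the Bayesian posterior after every signal profile of positive probability.² The choice \(P_t=\Pi(a^t)\) rationalizes the heuristic; this is Proposition 1 of Levy and Razin. Our first result is its converse.

**Theorem 1:** *Let \(n=2\). If \(F\) is rationalizable, then \(F(a,b)\propto ab\) whenever \(ab\ne0\). The same holds if both the hypothesis and the conclusion are restricted to full-support posteriors.*

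**Example 1:** The binary model: Take two equally likely states and two symmetric signals, each correct with probability \(3/4\). The probability \(u\) that both are correct can be anything in \([1/2,3/4]\). When both individuals report \(3/4\), the Bayesian posterior is \(u/(2u-1/2)\), which ranges over \([3/4,1]\). Each of these values can be defended in this environment. By Theorem 1, only \(9/10\) can be part of a rule that can be defended in every environment.

We need one piece of terminology. For a nonconstant \(v\in\mathbb R^\Omega\), the *line* \(\ell(v)\) is the set of nonnegative vectors \(\alpha v+\beta\) with \(\alpha\ne0\). The sign of \(\alpha\) divides it into two *sides*. Any two reports on opposite sides have positive multiples that sum to \(1\), and so form a binary information structure.

**Proof of Theorem 1:** If one report is constant, give that individual a single uninformative signal, and the conclusion is immediate. Otherwise, scale \(b\) so that \(b<1\), and give individual 2 the structure \((b,1-b)\) throughout.

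A rationalization splits each signal vector \(a\) of individual 1 into a multiple of \(F(a,b)\) and a multiple of \(F(a,1-b)\). Call the first part the *share* of \(a\). The shares of her signals sum to \(b\).

Call \(a\) *tied* if \(F(a,b)=F(a,1-b)\). The share of a tied report is a nonnegative multiple of that report. If \(a\) is untied, the two values of \(F\) are linearly independent. Its share is then a vector \(K(a)\) that does not depend on her other signals, and we extend \(K\) by \(K(\lambda a)=\lambda K(a)\) for \(\lambda>0\).³

We first show that each side of each line \(\ell(v)\) has at most two tied reports, up to scale. Take a binary structure on the line so close to \((1/2,1/2)\) that both vectors have a smaller ratio of largest to smallest coordinate than \(b\) has. Then \(b\) is not a nonnegative combination of them, so one of them, \(c\), is untied.

Let \(L\) be the linear map on \(\mathrm{span}\{1,v\}\) with \(L(1)=b\) and \(L(c)=K(c)\). For \(a\) on the side opposite to \(c\), write \(\lambda a+\lambda'c=1\). In this structure the share of \(\lambda a\) is
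\[
b-\lambda'K(c)=L(\lambda a).\tag{1}
\]
If three pairwise nonproportional such reports were tied, \(L\) would map each to a multiple of itself. It would then be a multiple of the identity on the plane, and \(b=L(1)\) would be constant. So this side has at most two tied reports. It therefore has an untied one, and we can repeat the argument with the sides exchanged.

Now fix a state \(\omega\). Suppose that one or two untied vectors have a sum that is at most \(1\), with equality at \(\omega\). Then their values of \(K\) sum to \(b(\omega)\) at \(\omega\). To see this, multiply them by \(1-\varepsilon\) and add the remainder as one more signal. Its share at \(\omega\) lies in \([0,\varepsilon]\), and we let \(\varepsilon\to0\).

On the line of the indicator of \(\omega\), choose an untied, strictly positive \(d\) with a strict maximum at \(\omega\). The observation, applied to \(d/d(\omega)\), gives \(K(d)(\omega)=d(\omega)b(\omega)\). For any untied \(a\) and small \(\lambda>0\), it also applies to the pair \(\lambda a\) and \((1-\lambda a(\omega))d/d(\omega)\), and gives \(K(a)(\omega)=a(\omega)b(\omega)\). As \(\omega\) was arbitrary, \(K(a)=ab\) for all untied \(a\).

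Finally, pair any nonconstant \(a\) with an untied \(c\) on the opposite side of its line. By (1), the share of \(\lambda a\) is \(b-\lambda'cb=\lambda ab\). This share is a multiple of \(F(a,b)\), as required. If \(a\) and \(b\) are strictly positive, all the reports used can be chosen strictly positive. ∎

² Signals that induce the same posterior can be merged, or split by independent noise, without affecting rationalizability.

³ The passage from independence of context to linearity is in the spirit of Gleason-type theorems (Busch 2003). There independence of context is assumed; here it has to be derived.

### 2.1 Larger groups

With more individuals, a signal is split among at least \(2^{n-1}\) profiles of the others' informative signals. If there are few states, the split is not unique, and this leaves room for other rules. Below, *almost every* profile means every profile in an open, dense set of full Lebesgue measure.

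**Theorem 2:** *(i) If \(m\ge(3n+1)2^n\), then at almost every profile all rationalizable rules coincide with the heuristic. In particular, a rationalizable rule that is continuous at full-support profiles is the heuristic at all of them.*

*(ii) Suppose that \(m\le2^n/(2n)\), or that \(m=2\) and \(n\ge3\). Then almost every profile has a neighbourhood \(U\) and an \(\eta>0\) with the following property. For every function \(f\) from profiles to \([-\eta,\eta]^\Omega\) that vanishes outside \(U\), the rule \(F\propto(1+f)\Pi\) is rationalizable.*

Part (i) applies when \(n\le\log_2m-\log_2\log_2m-2\), and part (ii) when \(n\ge\log_2m+\log_2\log_2m+3\).

The difficulty in (i) is that the values of an arbitrary rule need not be linearly independent, however many states there are. We start from reports generated by partitions, where the joint distribution is forced, and change them one state at a time. Unlike Theorem 1, this argument uses signals that rule out some states.

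**Proof of Theorem 2(i):** Let \(F\) be rationalizable. Say that \(F\) is *correct on* \(R\subseteq\Omega\) at \(a\) if \(F(a)\) is a positive multiple of \(\Pi(a)\) on \(R\).

*Links.* A *link* is a pair of nonzero vectors \(c^0,c^1\ge0\) with \(c^0+c^1\le1\). A state is *clean* for the link if equality holds there, and *dirty* otherwise. Adding the remainder, if it is nonzero, as a third signal gives an information structure. If each individual is given a link, a rationalization provides vectors \(P_t=w_tF(c^t)\), for \(t\in\{0,1\}^n\), such that \(P_t\le c_i^{t_i}\) and
\[
\sum_{t:\,t_i=s}P_t=c_i^s\quad\text{at every state that is clean for all the links.}\tag{2}
\]
Two reports are *linked* if positive multiples of them form a link. We build chains of linked reports from two facts.

(L1) Any two reports on a line are joined by a chain on that line with no dirty states, since reports on opposite sides are linked.

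(L2) If \(v\le v'\) are nonconstant, then for large \(C\) the pair \((C+v)/2C\), \((C-v')/2C\) links \(\ell(v)\) to \(\ell(v')\). It is dirty exactly where \(v\ne v'\).

*Generic profiles.* Write \(\Omega=\{1,\dots,m\}\), and choose \(3n+1\) disjoint intervals of \(2^n\) states, called *blocks*. Choose \(p_1,\dots,p_n\in\{0,1\}^\Omega\) so that \((p_1(\omega),\dots,p_n(\omega))\) runs through \(\{0,1\}^n\) on each block. For a profile \(x\) of strictly positive vectors and a map \(\sigma:\Omega\to\Omega\), put
\[
v_i^\sigma=p_i+(x_i-p_i)\circ\sigma .
\]
If \(\sigma\) is the identity, then \(v_i^\sigma=x_i\). If \(\sigma\) is constant, then \(\ell(v_i^\sigma)=\ell(p_i)\).

Call \(x\) *generic* if, for all maps \(\sigma_1,\dots,\sigma_n\), the \(2^n\) vectors \(\prod_{i\in I}v_i^{\sigma_i}\), \(I\subseteq\{1,\dots,n\}\), are linearly independent on every block. This asks that finitely many polynomials in \(x\) do not vanish. None is the zero polynomial, as we see by evaluating at \(x=p\). Hence almost every profile of posteriors is represented by a generic \(x\). Fix one. A change of basis for each individual gives:

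(G) If each individual \(i\) has a link that is clean on a block \(R\) and has a member on some line \(\ell(v_i^\sigma)\), then the \(2^n\) vectors \(\Pi(c^t)\) are linearly independent on \(R\).

*The induction.* A *step map* \(\tau:\Omega\to\Omega\) takes one value on \(\{\omega\le j\}\) and one value on \(\{\omega>j\}\), for some *cut* \(j\in\{0,\dots,m\}\). Let \((\tau,D)\) be the map that equals the identity on \(D\subseteq\Omega\) and equals \(\tau\) elsewhere. Let \(A_i(k)\) be the union of the lines \(\ell(v_i^{(\tau,D)})\) over all step maps \(\tau\) and all \(D\) with \(|D|\le k\).

We prove, by induction on \(k_1+\dots+k_n\), that \(F\) is correct on \(\Omega\) at every profile in \(A=\prod_iA_i(k_i)\). Taking every \(k_i=m\) then proves the result at \(x\). The three claims below give the induction step, and also the initial case \(k_1=\dots=k_n=0\).

For each report in \(A_i(k_i)\), fix a representation \((\tau,D)\). If \(D\neq\emptyset\), choose a state in \(D\), and say that the report *excludes* the block containing that state, if there is one. If \(D=\emptyset\), it excludes the block containing the cut, if there is one. So each report excludes at most one block.

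**Claim 1:** *At every \(a\in A\), the rule is correct on every block \(R\) that no \(a_i\) excludes.*

*Proof:* We first join each \(a_i\) to a simpler report by a chain in \(A_i(k_i)\) that is clean on \(R\).

If \(D\ne\emptyset\), remove the chosen state from \(D\). This changes \(v_i^{(\tau,D)}\) in at most one state, which lies outside \(R\). By (L1) and (L2), there is such a chain ending in \(A_i(k_i-1)\).

If \(D=\emptyset\), then \(R\) lies on one side of the cut. Replace \(\tau\) by the constant map that agrees with it on \(R\). The change in \(v_i^\tau\) has a single sign and vanishes on \(R\), so there is such a chain ending at \(p_i\). In this case we regard both \(p_i\) and \(1-p_i\) as ends of the chain.

We show that \(F\) is correct on \(R\) at all profiles drawn from these chains, by a second induction on the total distance to the ends. If an individual of the first kind is at her end, the main induction hypothesis applies. Otherwise let \(I\) be the set of individuals who are not at an end. Give each \(i\in I\) the link between her current report, labelled 1, and her next report, labelled 0. Give everyone else the link \((p_i,1-p_i)\).

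Take \(i\in I\). By the second induction, on \(R\) we have \(P_t=u_t\Pi(c^t)\) for some numbers \(u_t\) whenever \(t_i=0\). By (2),
\[
\sum_{t:\,t_i=0}u_t\Pi(c^t)=c_i^0=\sum_{t:\,t_i=0}\Pi(c^t)\quad\text{on }R,
\]
and so \(u_t=1\) by (G).

Both \(\sum_tP_t\) and \(\sum_t\Pi(c^t)\) equal 1 on \(R\). Hence the differences \(P_t-\Pi(c^t)\), over the remaining \(t\) (those with \(t_i=1\) for all \(i\in I\)), sum to zero on \(R\). These differences have disjoint supports, because the individuals outside \(I\) observe partitions. So each of them vanishes on \(R\). By (G), \(\Pi(c^t)\) is nonzero on \(R\), so \(F\) is correct on \(R\) at these profiles, which include the current one. ∎

Call a link for \(i\) *short* if both members are in \(A_i(k_i)\) and it has at most one dirty state. Given \(a\in A\), choose short links containing multiples \(\lambda_ia_i\), as (L1) allows, and choose a rationalization. If \(t\) is the signal profile corresponding to \(a\), put
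\[
B(a)=P_t/(\lambda_1\cdots\lambda_n).
\]
This is a nonnegative multiple of \(F(a)\).

**Claim 2:** *\(B(a)\) depends neither on the links nor on the rationalization.*

*Proof:* It suffices to compare two choices whose links differ for at most one individual \(i\). The \(2^{n-1}\) profiles in which she reports \(a_i\) are the same in both. They involve \(2n-1\) reports, which exclude at most \(2n-1\) blocks. The two choices together have at most \(n+1\) dirty states. As there are \(3n+1\) blocks, some block \(R\) is not excluded and is clean in both.

By Claim 1 and (G), the values of \(F\) at these \(2^{n-1}\) profiles are linearly independent on \(R\). Dividing (2) by \(\lambda_i\) expresses \(a_i\) on \(R\) as a combination of these values, with coefficients \(w_t/\lambda_i\). The coefficients are therefore the same for both choices. ∎

**Claim 3:** *\(B(a)=\Pi(a)\) for every \(a\in A\).*

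*Proof:* Fix a state \(\omega^*\). We turn the map \((\tau,D)\) representing \(a_i\) into a constant map, changing at most one value at a time and never the value at \(\omega^*\). First remove from \(D\) all states other than \(\omega^*\). If \(\omega^*\notin D\), move the cut away from \(\omega^*\) until the map is constant. If \(\omega^*\in D\), move the cut up to \(m\), reset the now unused second value of \(\tau\) to \(\omega^*\), and move the cut down to \(0\).

The final line is \(\ell(p_i)\), and one of \(p_i\) and \(1-p_i\) vanishes at \(\omega^*\). By (L1) and (L2), a chain of short links, all clean at \(\omega^*\), therefore joins \(a_i\) to a report that vanishes at \(\omega^*\).

Let \(\Delta\) be the \(\omega^*\)-coordinate of \(B-\Pi\). We show that \(\Delta=0\) at all profiles drawn from these chains, by induction on the total distance to the ends. If someone is at her end, both \(B\) and \(\Pi\) vanish at \(\omega^*\). Otherwise, give everyone the link between her current and next reports. By (2),
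\[
\sum_t\big(P_t(\omega^*)-\Pi(c^t)(\omega^*)\big)=1-1=0 .
\]
By Claim 2, the left side is a combination, with positive coefficients, of the values of \(\Delta\) at the \(2^n\) profiles. All except the current profile are closer to the ends. Hence \(\Delta\) vanishes at the current profile too. ∎

Since \(\Pi(a)\ne0\) by (G), Claim 3 shows that \(F\) is correct on \(\Omega\) throughout \(A\). This completes the induction and proves (i). ∎

**Proof of Theorem 2(ii):** Normalize reports so that \(\sum_\omega h(\omega)x_i(\omega)=1\), and write \(x(\omega)=(x_1(\omega),\dots,x_n(\omega))\). All polynomials in this proof have \(n\) variables and degree at most one in each. Call a full-support profile \(x\) *flexible* if the value and gradient of such a polynomial can be prescribed arbitrarily at the \(m\) points \(x(\omega)\).

*Almost every profile is flexible.* Choose \(m\) points of \(\{1,2\}^n\), any two of which differ in at least three coordinates. The shortened Hamming code supplies \(2^{n-\lceil\log_2(n+1)\rceil}\ge2^n/(2n)\) such points, and for \(m=2\) two opposite vertices will do. Our polynomials take arbitrary values on \(\{1,2\}^n\). Prescribing the value and gradient at a vertex amounts to prescribing the values at that vertex and its \(n\) neighbours, and these sets are disjoint for the chosen points.⁴ Flexibility is a maximal rank condition and is unaffected by rescaling each \(x_i\). Since it holds at one profile, it holds at almost every profile.

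Around a flexible profile choose a product \(U=\prod_iU_i\) of compact convex neighbourhoods that consists of flexible profiles. Using the pseudo-inverse, we can choose interpolating polynomials that are linear in the prescribed data, with a bound on their coefficients that is uniform over \(U\).

Fix any information structures. Let \(E_\omega\) denote expectation in state \(\omega\) when the signals are independent, and let \(E_\omega[\,\cdot\mid t_i]\) average over the other signals. Let \(\zeta_i\) indicate that the report of \(i\) lies in \(U_i\), and let \(\varepsilon_i\le1\) be the prior probability of this event. If some \(\varepsilon_i=0\), independence rationalizes \(F\). Otherwise put \(\varepsilon=\prod_i\varepsilon_i\) and \(Z_i=\zeta_i/\varepsilon_i\). The vector \(\bar x_i(\omega)=E_\omega Z_i\) is an average of reports in \(U_i\), so \(\bar x\in U\).

**Claim 4:** *There is a linear map \(M\), from functions \(g(t,\omega)\) that vanish unless all \(\zeta_i=1\) to functions of \(t\) alone, such that*
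\[
E_\omega[Mg\mid t_i]=E_\omega[g\mid t_i]\quad\text{for all }i,\ t_i,\ \omega,
\]
*and \(\|Mg\|_\infty\le C\|g\|_\infty\), where \(C\ge1\) does not depend on the information structures.*

*Proof:* Let \(\|g\|_\infty\le1\). "Bounded" will mean bounded independently of the information structures. The numbers \(E_\omega g/\varepsilon\) and
\[
G_i(s,\omega)=(\varepsilon_i/\varepsilon)\,E_\omega[g\mid t_i=s]
\]
are bounded, and \(G_i(s,\cdot)=0\) when \(\zeta_i(s)=0\). Interpolate \(G_i(s,\cdot)\) as the \(i\)th partial derivative at the points \(\bar x(\omega)\), with all other data zero, and let \(Q_{i,s}\) be that derivative. It does not involve the \(i\)th variable, it satisfies \(Q_{i,s}(\bar x(\omega))=G_i(s,\omega)\), and it is zero when \(\zeta_i(s)=0\).

Put \(u_i=(\varepsilon/\varepsilon_i)Q_{i,t_i}(Z)\). By independence, \(E_\omega[u_i\mid t_i]=E_\omega[g\mid t_i]\), while for \(j\ne i\),
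\[
E_\omega[u_i\mid t_j]=E_\omega g+\varepsilon\, r_{ij}(\omega)\big(Z_j-\bar x_j(\omega)\big),\qquad
r_{ij}(\omega)=\frac1{\varepsilon_i}\sum_sa_i^s(\omega)\,\partial_jQ_{i,s}(\bar x(\omega)).
\]
Only signals with \(\zeta_i(s)=1\) contribute to the sum. Their total probability in state \(\omega\) is \(\varepsilon_i\bar x_i(\omega)\), so \(r_{ij}\) is bounded.

Let \(Q_0\) have value \((n-1)E_\omega g/\varepsilon\) and \(j\)th partial derivative \(\sum_{i\ne j}r_{ij}(\omega)\) at each \(\bar x(\omega)\). Then
\[
Mg=\sum_iu_i-\varepsilon Q_0(Z)
\]
has the required conditional expectations. It is bounded because each monomial in \(Z\), multiplied by \(\varepsilon\), is at most 1, as is each monomial without \(Z_i\), multiplied by \(\varepsilon/\varepsilon_i\). ∎

Take \(\eta=1/(2C)\) and write \(f_t=f(a^t)\). The map \(u\mapsto-M((1+u)f)\) is a contraction of the set \(\{\|u\|_\infty\le1\}\) into itself. Let \(u\) be its fixed point, and put
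\[
P_t=(1+u(t))(1+f_t)\,\Pi(a^t).
\]
This is a nonnegative multiple of \(F(a^t)\). By Claim 4, \(E_\omega[u+(1+u)f\mid t_i]=0\), so \(P\) has the same marginals as the independent distribution. Thus \(P\) rationalizes \(F\). ∎

**Remark 1:** A continuum of states: Let \(\Omega=[0,1]\) with a positive prior density, and let \(n\) be arbitrary. Partition \(\Omega\) into at least \((3n+1)2^n\) events of positive probability, and consider reports that are constant on each event. The proof of (i) never uses that the *output* is constant on these events, so it applies with equalities read almost everywhere. Generic step profiles approximate uniformly any profile of reports that are bounded and bounded away from zero. A rationalizable rule that is continuous at such profiles, from the uniform norm to total variation, therefore equals the heuristic at all of them.

⁴ The use of codes for this interpolation problem comes from work on secant varieties; see Catalisano, Geramita and Gimigliano (2002).

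### 2.2 Relaxing exact rationalizability

We now measure what is lost by using another rule. Score a forecast \(q\) in state \(\omega\) by the quadratic loss \(\|q-1_\omega\|^2\), where \(1_\omega\) is the indicator of \(\omega\). For a profile \(e\) of information structures, let \(\delta(F,e)\) be the smallest mean squared distance, over joint distributions, between the rule's output and the Bayesian posterior. It is zero exactly when \(F\) can be rationalized at \(e\).

**Proposition 1:** *(i) Given \(e\), there is a way of forecasting whose expected loss is lower than that of \(F\) by at least \(\delta(F,e)\) under every joint distribution. No larger improvement can be guaranteed.*

*(ii) Let \(a\) be a profile at which Theorem 1 or Theorem 2(i) determines the rule, and let \(\gamma>0\). There are \(\varepsilon>0\) and a finite list of profiles \(e\) such that every rule whose output at \(a\) is at distance at least \(\gamma\) from the heuristic's has \(\delta(F,e)\ge\varepsilon\) for some \(e\) in the list.*

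**Proof:** Part (i) is the usual complete class argument (Wald 1950). Let \(G\) assign a forecast to each signal profile, and let \(V(G,P)\) be the expected loss of \(F\) minus that of \(G\). This function is continuous, concave in \(G\) and linear in \(P\), and both range over compact convex sets. For given \(P\) the best \(G\) is the Bayesian posterior. The minimax theorem gives
\[
\max_G\min_PV(G,P)=\min_P\max_GV(G,P)=\delta(F,e).
\]
For (ii), the rules in question form a compact set in the product topology. Each \(\delta(\cdot,e)\) is a continuous function of finitely many values of the rule. None of these rules is rationalizable, so the open sets \(\{\delta(\cdot,e)>\varepsilon\}\), over all \(e\) and \(\varepsilon>0\), cover them. Take a finite subcover. ∎

Levy and Razin show that nearly independent signals lead to a posterior close to the heuristic. Part (ii) is a counterpart that needs no bound on correlation: where uniqueness holds, a rule that is nearly rationalizable in every environment must be close to the heuristic.

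## 3 Application I: Groupthink

Results on groupthink let the group grow while the state space stays fixed, which is the range of Theorem 2(ii). The alternative rules found there disappear, however, if the correlation between individuals' signals cannot depend on who attends the meeting.

**Proposition 2:** *Let \(m,n\ge2\), and let each subgroup \(S\) with at least two members have a rule \(F_S\). Suppose that for every profile of information structures with full-support posteriors, there is one joint distribution whose marginal on each \(S\) rationalizes \(F_S\). Then every \(F_S\) is the heuristic at all full-support profiles.*

**Proof:** We use induction on \(|S|\), starting from Theorem 1. Let \(S=\{1,\dots,k\}\) with \(k\ge3\), and fix full-support reports \(a_3,\dots,a_k\). After scaling, give each \(i\ge3\) the structure \((a_i,1-a_i)\) with \(a_i<1\), or the single signal \(a_i=1\) if her report is constant. Give individuals 1 and 2 any pair of full-support structures used in the proof of Theorem 1. Everyone in \(S\) except possibly individual 1 then has linearly independent signal vectors.

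The signals of every proper subgroup of \(S\) are conditionally independent. To see this, add its members one at a time, beginning with individual 1 if she belongs to it. When \(j\) is added, the induction hypothesis says that the joint distribution is the independent one multiplied by state-independent weights \(w_{t,s}\), where \(s\) is the signal of \(j\). Summing over \(s\) gives \(\sum_sw_{t,s}a_j^s=1\), so all the weights are 1.

Now fix the signals \(a_3,\dots,a_k\), and divide the joint distribution of \(S\) by \(z=a_3\cdots a_k\). By the previous paragraph, the result is a joint distribution for the structures of individuals 1 and 2. It rationalizes the two-person rule proportional to \(F_S(\cdot,\cdot,a_3,\dots,a_k)/z\). By the proof of Theorem 1, this rule is the heuristic. ∎

Under this hypothesis, \(n\) individuals who hold the same full-support posterior \(g\) must leave the meeting with a belief proportional to \(g^n/h^{n-1}\). As \(n\) grows, it concentrates on the states that maximize \(g/h\). The obvious remedies are to average the posteriors, or to discount them by using \(\Pi(a)^\theta\) with \(0<\theta<1\). By Theorem 1 and Proposition 1, already with two individuals each remedy is strictly dominated in some environment, whatever the correlation.

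Groupthink can be moderated by knowing something about the information structures.

**Example 2:** Bounded information: Take two equally likely states, and suppose that posteriors are known to lie in \([1/4,3/4]\). They can then be viewed as arising from signals about a proxy that equals the state with probability \(3/4\). Convert each posterior \(q\) into the belief \(2q-1/2\) about the proxy, apply the heuristic, and convert back. Independence conditional on the proxy rationalizes this rule on the whole restricted class, and the group's belief never leaves \([1/4,3/4]\).

## 4 Application II: Social learning in networks

Let \(T\) be the zero-one matrix of a strongly connected network of \(n\ge2\) individuals, with \(T_{ii}=1\). In each round, individual \(i\) applies a fixed rule \(F_i\) to the current posteriors of those \(j\) with \(T_{ij}=1\). Let \(d\) be the largest number of posteriors that anyone combines, and let \(\alpha\) be the positive left Perron–Frobenius eigenvector of \(T\).

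**Proposition 3:** *Suppose that \(m\ge(3d+1)2^d\), that each \(F_i\) is rationalizable and continuous at full-support profiles, and that the initial posteriors \(h_0^j\) have full support. Then beliefs after \(k\) rounds are*
\[
h_k^i\propto h\prod_j\big(h_0^j/h\big)^{(T^k)_{ij}}.
\]
*If \(\prod_j(h_0^j/h)^{\alpha_j}\) has a unique maximizer, all beliefs converge to certainty about that state.*

**Proof:** By Theorem 2(i), each \(F_i\) is the heuristic at full-support profiles. The heuristic preserves full support, so the formula follows by induction. The limit follows from the Perron–Frobenius argument of Levy and Razin. The leading eigenvalue satisfies \(r>1\), and \((T^k)_{ij}/r^k\to c_i\alpha_j\) with \(c_i>0\). The log odds of the maximizer against any other state therefore tend to infinity. ∎

The condition involves the size of neighbourhoods and not the size of society. In the model of DeGroot (1974), a consensus once reached does not move, whereas under the heuristic it keeps hardening. Under the hypotheses of Proposition 3, no choice of rules avoids this. Individuals must either give up rationalizability or use something beyond current posteriors, such as the history of the conversation or knowledge of each other's sources.

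We leave open the exact threshold within the range \(2^n/(2n)<m<(3n+1)2^n\), and whether Theorem 2(i) holds when only full-support information structures are considered.

## References

Arieli, I., Y. Babichenko and R. Smorodinsky (2018), "Robust forecast aggregation," *Proceedings of the National Academy of Sciences* 115.

Bordley, R. F. (1982), "A multiplicative formula for aggregating probability assessments," *Management Science* 28.

Busch, P. (2003), "Quantum states and generalized observables: a simple proof of Gleason's theorem," *Physical Review Letters* 91.

Catalisano, M. V., A. V. Geramita and A. Gimigliano (2002), "Ranks of tensors, secant varieties of Segre varieties and fat points," *Linear Algebra and its Applications* 355.

Dawid, A. P., M. H. DeGroot and J. Mortera (1995), "Coherent combination of experts' opinions," *Test* 4.

DeGroot, M. H. (1974), "Reaching a consensus," *Journal of the American Statistical Association* 69.

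Dietrich, F. and C. List (2016), "Probabilistic opinion pooling," in *The Oxford Handbook of Probability and Philosophy*.

Genest, C. and M. J. Schervish (1985), "Modeling expert judgments for Bayesian updating," *Annals of Statistics* 13.

Levy, G. and R. Razin, "A simple Bayesian heuristic for social learning and groupthink," working paper, LSE. Undated references to Levy and Razin are to this paper.

Levy, G. and R. Razin (2018), "Information diffusion in networks with the Bayesian Peer Influence heuristic," *Games and Economic Behavior* 109.

Levy, G. and R. Razin (2022), "Combining forecasts in the presence of ambiguity over correlation structures," *Journal of Economic Theory* 199.

Molavi, P., A. Tahbaz-Salehi and A. Jadbabaie (2018), "A theory of non-Bayesian social learning," *Econometrica* 86.

Ranjan, R. and T. Gneiting (2010), "Combining probability forecasts," *Journal of the Royal Statistical Society B* 72.

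Sobel, J. (2014), "On the relationship between individual and group decisions," *Theoretical Economics* 9.

Tammet, T., P. Järv and D. Draheim (2026), "Every pooling rule has its world: matching probability combination rules to situations and stakes," arXiv:2608.11275.

Wald, A. (1950), *Statistical Decision Functions*, Wiley.
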